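\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{One Day of Bids Suffices:\\ Two Phase Exchange for Bidding-based Vehicle Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a one-way vehicle sharing system with $C$ vehicles, $S$ stations and $T$ time slots, in which customers bid for trips. Bids may be negative, rentals may have any duration, and demand is unknown and varies arbitrarily over time. We show that the bids recorded on a \emph{single} earlier day are enough to operate the system almost optimally. A polynomial-time policy places the fleet, answers each bid on arrival, and earns a fraction $1-O(\sqrt{S/C}\,\log(CT))$ of the expected revenue of a clairvoyant operator. Up to the logarithm, this cannot be improved even when the demand distribution is known. The policy solves the recorded day with randomly perturbed safety stocks, and then exchanges recorded bids for real ones. The rentals it accepts have exactly the distribution of the perturbed offline optimum, apart from a rare safety stop. The method also handles a vehicle utilization constraint, strategic bidders and non-Poisson demand.
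\end{abstract}

\section{Introduction}

In a one-way vehicle sharing system, every rental moves supply from one station to another. Chow, Yu and Pavone \cite{cyp} proposed to manage this movement through bidding. Customers name their fares, the operator chooses whom to serve, and a negative bid is an offer to relocate a vehicle for a payment. They formulated the operator's problem as a constrained Markov decision problem (CMDP) with time-varying Poisson demand, and proposed to learn a policy from sampled bids by two phase $Q$-learning. Their state space is exponential in the fleet size. They left open a rate of convergence, a treatment of incentives, and the passage to large systems.

The underlying question is how much bid data, and how much computation, near-optimal operation requires. One might expect to need many days of data, since every origin, destination, duration and time slot has its own arrival rate and fare distribution. We show that for a large fleet one day is enough, even if no trip recorded on that day is ever requested again.

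\emph{Literature Review}: Guarantees for finite fleets have mostly concerned known, stationary demand. Without travel times, static prices achieve the ratio $C/(C+S-1)$ \cite{wj,bfl}. With travel times, Elmachtoub and Shi \cite{es} recently found the tight guarantee for static prices, which is at least $1-\sqrt{S/C}$. Kanoria and Qian \cite{kq} do not need to know the arrival rates, but require them to be stationary or slowly varying.

A second line of work allows arbitrary variation over time and supplies one sample of the input. For $k$ identical items, one sample gives the ratio $1-O(1/\sqrt k)$ \cite{akw}. For $m$ resources, Ghuge, Singla and Wang \cite{gsw} obtained the ratio $1-\epsilon$ with large budgets, and Faw, Singla and Wang \cite{fsw} reduced the required budgets to $O(\epsilon^{-2}\log(m/\epsilon))$. Regret bounds appear in \cite{fjw}. These results assume nonnegative values and nonnegative consumption, and vehicle sharing has neither. The stock of a station is the difference of two counts, each of which can be of order $T$ times the stock, so small relative errors in the counts do not control the stock. Moreover, a subset of a feasible schedule need not be feasible, and revenue can be a small difference between large fares and large subsidies. To our knowledge, no constant-factor guarantee from one sample was known in this setting.

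Our method builds on two ideas. The first is to maintain a reference input and update it in a way that preserves its law. This is the basis of stationary contention resolution \cite{ann}, and of the reversible updates with which Abdi et al.\ \cite{abdi} settle the matroid secretary and single-sample matroid prophet problems. In a matroid, a new element displaces at most one other. In a fleet schedule, a new trip can change a long chain of earlier decisions. The second idea is the binary-tree noise of differentially private counting \cite{dnpr,css}. We add this noise to the constraints of the scheduling problem, which amounts to objective perturbation \cite{cms} of its dual. The new observation is that the noise can absorb the insertion or deletion of an accepted trip, so that \emph{no other decision changes}.

\emph{Contributions}: We prove three groups of results.
\begin{itemize}
\item We give a two phase exchange algorithm that reproduces online, from one sample, the exact law of a perturbed offline optimum (Theorem \ref{thm:exact}).
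\item We show that it earns a fraction $1-O(\sqrt{S/C}\log(CT))$ of the fluid upper bound, with no assumption on the sign or range of fares (Theorem \ref{thm:main}). This is optimal up to the logarithm, and without a sample no constant fraction is possible (Proposition \ref{prop:lower}).
\item We extend the guarantee to the utilization constraint of \cite{cyp}, to strategic bidders, and to independent customers with arbitrary distributions (Theorem \ref{thm:util}, Proposition \ref{prop:price} and Theorem \ref{thm:indep}).
\end{itemize}
The main text contains the algorithm and the statements, and the appendix contains the proofs. We use the model of \cite{cyp}, but none of its theorems.

\section{Mathematical Model}

This section describes the demand, the feasible schedules and the benchmark.

\subsection{Demand Model and Problem Data}

There are $C$ vehicles, stations $1,\dots,S$ and slots $1,\dots,T$. A request $r=(t_r,i_r,j_r,\tau_r,F_r)$ asks for a vehicle at station $i_r$ in slot $t_r$ and bids the fare $F_r\in\mathbb R$. If it is accepted, the vehicle becomes available at station $j_r$ in slot $t_r+\tau_r$, where $\tau_r\ge1$ is an integer.

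The requests of a day form a Poisson process with a finite intensity measure $\lambda$ such that $\int|F_r|\,d\lambda<\infty$. This includes the demand model of \cite{cyp}. Each request carries an independent uniform time stamp that orders it within its slot. If the bids of a slot arrive together, the operator draws the stamps.

The operator does not know $\lambda$. It is given the \emph{sample}, which is the list of all requests of one independent day with the same intensity.

\subsection{Decision Variables and Inventory Dynamics}

All vehicles start parked, according to a placement $x\in\mathcal X$. We treat two cases together.
\begin{itemize}
\item The operator chooses the placement. Then $\mathcal X=\{x\in\mathbb Z_+^S:\sum_kx_k=C\}$, and we put $c=\lfloor C/S\rfloor$.
\item The placement $x^0$ is given. Then $\mathcal X=\{x^0\}$, and we put $c=\min_kx^0_k$.
\end{itemize}
Each request must be accepted or rejected on arrival. Its \emph{footprint} is the array
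\[
a_r(k,s)=\one\{k=i_r,\ s\ge t_r\}-\one\{k=j_r,\ s\ge t_r+\tau_r\},\qquad k\le S,\ s\le T.
\]
For a measure $y$ on requests, write $a(y)=\int a_r\,dy$ and $F(y)=\int F_r\,dy$. We identify a set of requests with its counting measure. After the departures of slot $s$, station $k$ holds $x_k-a(A)(k,s)$ vehicles, where $A$ is the accepted set. Hence $A$ is \emph{feasible from $x$} if and only if $a(A)\le x$.

Inequalities between arrays are entrywise, with $x$ regarded as constant in $s$. The norm $\|\cdot\|$ is the maximum norm. We write $A+r$ and $A-r$ for insertion and deletion.

\subsection{Problem Formulation}

The revenue of $A$ is $F(A)$. Request $r$ occupies a vehicle for $N_r=\sum_{k,s}a_r(k,s)\in\{1,\dots,T\}$ slots of the day. The utilization of $A$ is $u(A)=N(A)/(CT)$, where $N(A)=\sum_{r\in A}N_r$. For a target $d\in[0,1]$, the operator's problem is the following.
\begin{quote}{\bf Problem $\mathcal{OPT}$} -- Maximize $\E[F(A)]$ over feasible online policies, subject to $\E[u(A)]\ge d$.
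\end{quote}
Our benchmark is its fluid relaxation.
\begin{quote}{\bf Problem $\mathcal{LP}$} -- Find
\[
L_d=\sup\{F(y):\ 0\le y\le\lambda,\ x\in\operatorname{conv}\mathcal X,\ a(y)\le x,\ u(y)\ge d\}.
\]
\end{quote}
The mean placement of a policy and the mean measure of its accepted set are feasible for $\mathcal{LP}$. Thus $L_d$ bounds the value of $\mathcal{OPT}$, even for a clairvoyant operator who sees the whole day in advance. We write $L=L_0\ge0$ for the value without a utilization constraint.

\section{Two-Phase Exchange Algorithm}

The first phase computes a schedule for the sample. The second phase removes the sampled trips from that schedule as their times pass, and inserts real ones. The parameters are
\[
h=1+\lceil\log_2T\rceil,\qquad \ell=\ln(2CT),\qquad \epsilon=8\sqrt{h\ell/c},
\]
\[
\theta=1-\epsilon,\qquad \beta=\frac{\epsilon}{4h},\qquad b=3+\Big\lceil\frac{40h\ell}{\epsilon}\Big\rceil .
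\]
We assume throughout that $\epsilon<1/3$. Otherwise the bound of Theorem \ref{thm:main} is met by rejecting every request.

\subsection{Phase 1: Planning with Random Safety Stocks}

Let $\mathcal D$ be the family of dyadic intervals of $\{1,\dots,2^{h-1}\}$. Each slot lies in exactly $h$ of them. For an integer array $z=(z(k,I))_{k\le S,\,I\in\mathcal D}$, define
\[
(Bz)(k,s)=\sum_{I\ni s}z(k,I),\qquad k\le S,\ s\le T.
\]
Let $f$ be the probability mass function on such arrays that is proportional to $e^{-\beta\|z\|_1}$.

For $t\le T$, fix a partition of $\{t,\dots,2^{h-1}\}$ into at most $h$ dyadic intervals. Let $e_{k,t}$ be the indicator array of these intervals at station $k$, and let $e_{k,t}=0$ for $t>T$. The array $v_r=e_{i_r,t_r}-e_{j_r,t_r+\tau_r}$ has $\|v_r\|_1\le2h$ and satisfies
\begin{equation}\label{eq:shift}
Bv_r=a_r,\qquad e^{-\epsilon/2}\le\frac{f(z-v_r)}{f(z)}\le e^{\epsilon/2}\quad\text{for all }z.
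\end{equation}

A \emph{state} is a pair $(\eta,z)$, where $\eta$ is a finite set of requests. It defines a scheduling problem with safety stocks $b+Bz$.
\begin{quote}{\bf Problem $\mathcal{PLAN}(\eta,z)$} -- Maximize $F(A)$ over $x\in\mathcal X$ and $A\subseteq\eta$, subject to
\[
a(A)+Bz+b\le x.
\]
\end{quote}
Between two sets of equal revenue, prefer the one that contains the earliest request of their symmetric difference. Break remaining ties lexicographically in $x$. The best pair $(x,A)$ is the \emph{plan} of the state, and $W(\eta,z)$ is its revenue. If no pair is feasible, the state has no plan and we say that no request belongs to its plan.

This is a minimum-cost flow problem on the nodes $(k,s)$, with all nodes after slot $T$ merged into a sink. A source sends $x_k$ units to $(k,1)$. Each request is an arc of capacity one. The waiting arc from $(k,s)$ to $(k,s+1)$ has the integer lower bound $b+(Bz)(k,s)$.

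Phase 1 retains each sampled request independently with probability $\theta$ and calls the retained set $\eta$. It draws $z\sim f$ independently, and places the fleet as in the plan of $(\eta,z)$. The following property of plans drives the second phase.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $r\notin\eta$. If the plan of $(\eta+r,z-v_r)$ is $(x,A+r)$ with $A\subseteq\eta$, then the plan of $(\eta,z)$ is $(x,A)$.
\end{lemma}

\subsection{Phase 2: Exchanging Sampled Bids for Real Ones}

During the day, process the retained sampled requests and the real requests together, in time order. Let $(\eta,z)$ be the current state and $r$ the next request.
\begin{itemize}
\item \emph{Release.} Suppose that $r$ is sampled. If $r$ belongs to the current plan, move to $(\eta-r,z+v_r)$. Otherwise keep the state.
\item \emph{Admission.} Suppose that $r$ is real. If $r$ belongs to the plan of $(\eta+r,z-v_r)$, then with probability
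\[
\theta\,f(z-v_r)/f(z)
\]
accept $r$ and move to that state. In all other cases, reject $r$ and keep the state.
\end{itemize}
The displayed probability is at most one by \eqref{eq:shift}. Call the process defined by these two rules the \emph{free process}. It does not check whether a vehicle is available.

The \emph{exchange policy} follows the free process with one safeguard. As soon as $\|Bz\|\ge b-1$, initially or after a step, it \emph{halts} and rejects all later requests. If it halts initially or has no initial plan, it uses an arbitrary placement.

Let $U$ be the union of the retained sample and the real requests.

\begin{theorem}[Exact Invariance]\label{thm:exact}
The free process has the following properties.
\begin{enumerate}
\item[(a)] The placement in the plan never changes. After each step, the accepted requests are exactly the requests of the current plan that have been processed.
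\item[(b)] Conditionally on $U$, the initial state and the state after each step have the law
\[
\pi(\eta,z)=\frac{\theta^{|\eta|}}{(1+\theta)^{|U|}}\,f(z),\qquad\eta\subseteq U.
\]
\end{enumerate}
Consequently, the final accepted set is the plan of a state $(\eta,z)$ in which $\eta$ is Poisson with intensity $\theta\lambda$ and $z\sim f$ is independent of $\eta$.
\end{theorem}

The proofs of Lemma \ref{lem:exchange} and Theorem \ref{thm:exact} use only two features of the planning problem. Its constraints depend on $(A,z)$ through $z+\sum_{r\in A}v_r$, and $\theta f(z-v_r)\le f(z)$. Both results therefore hold for any $0$--$1$ program with a linear objective and these two features, whatever the signs of its coefficients.

\section{Performance Guarantees}

We first bound the revenue without a utilization constraint. We then give three extensions and the lower bounds.

\subsection{Revenue}

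By Theorem \ref{thm:exact}, it remains to understand an offline problem. The difficulty is that random demand breaks the chains of trips on which a fluid solution relies. The next lemma repairs them with an inventory error that is only polylogarithmic in the horizon. Put $\alpha=1-2\epsilon$ and $\delta=(CT)^{-3}/8$.

\begin{lemma}[Offline Rounding]\label{lem:round}
Let $(x,y)$ be feasible for $\mathcal{LP}$, and let $\eta$ be Poisson with intensity $\theta\lambda$. There are an event $\mathcal E$ and a set $A^\circ\subseteq\eta$, determined by $\eta$ and independent auxiliary randomness, such that
\[
\PP(\mathcal E)\ge1-\delta,\qquad \|a(A^\circ)-\alpha\,a(y)\|\le b\ \text{ on }\mathcal E,\qquad \E[\one_{\mathcal E}F(A^\circ)]\ge\alpha F(y).
\]
\end{lemma}

\begin{theorem}[One Sample Suffices]\label{thm:main}
For every intensity $\lambda$, the set $A$ accepted by the exchange policy is always feasible, and
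\[
\E[F(A)]\ \ge\ (1-3\epsilon)L\ =\ \Bigg(1-24\sqrt{\frac{(1+\lceil\log_2T\rceil)\ln(2CT)}{c}}\,\Bigg)L .
\]
The expectation is over the sample, the real day and the policy's coins. The policy solves one minimum-cost flow problem on $ST+2$ nodes at the start, and one for each real request.
\end{theorem}

The ratio does not depend on the volume of demand, its variation over time, the rental durations or the fares.

\subsection{The Utilization Constraint}

To treat a target $d$, add to $z$ an independent integer coordinate $z_0$ with mass proportional to $e^{-\epsilon|z_0|/(2T)}$. Give $v_r$ the corresponding coordinate $N_r$, and add to $\mathcal{PLAN}$ the constraint
\begin{equation}\label{eq:side}
N(A)+z_0\ge(d-4\epsilon)CT.
\end{equation}
The release, admission and halting rules are unchanged, with $f$ now denoting the joint mass function.

\begin{theorem}[Near-optimality for $\mathcal{OPT}$]\label{thm:util}
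Suppose that $|F_r|\le\overline F$ for all requests and that $\mathcal{LP}$ is feasible for the target $d$. The set $A$ accepted by the modified policy is always feasible, and
\[
\PP\big(u(A)\ge d-5\epsilon\big)\ge1-(CT)^{-2},\qquad \E[F(A)]\ge(1-2\epsilon)L_d-\frac{\overline F}{CT}.
\]
\end{theorem}

The utilization bound holds on the realized day, and no Lagrange multiplier has to be learned. The planning problem is now an integer flow problem with one side constraint, and we do not claim the running time of Theorem \ref{thm:main} for it.

\subsection{Strategic Bidders}

Suppose that each customer's trip is fixed and observable, that $F_r$ is her private value, and that her utility is value minus payment. The sample records the values of an earlier day.

\begin{proposition}[Truthful Implementation]\label{prop:price}
Run the exchange policy on the reported bids. Charge a request accepted from state $(\eta,z)$ the possibly negative amount
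\[
p_r=W(\eta,z-v_r)-W(\eta,z).
\]
Then truthful bidding is a dominant strategy and never gives negative utility. The expected welfare is at least $(1-3\epsilon)L$.
\end{proposition}

This is a guarantee on welfare, and we make no claim about the operator's net receipts under these payments.

\subsection{Non-Poisson Demand}

In the usual model for prophet inequalities, finitely many customers arrive in a fixed order, each in a fixed slot. Each customer independently draws a request, or no request, from her own unknown distribution. The operator has one independent draw from each distribution. Let $\lambda$ be the mean measure of the requests, again with $\int|F_r|\,d\lambda<\infty$.

\begin{theorem}[Independent Customers]\label{thm:indep}
In this model there is a feasible policy that solves $O(1)$ minimum-cost flow problems per customer and has expected revenue at least $(1-3\epsilon)L$.
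\end{theorem}

\subsection{Lower Bounds}

The following bounds adapt standard examples for selling identical items; see \cite{hks}.

\begin{proposition}\label{prop:lower}
Let $C=cS$ with $c\ge4$, and let $T\ge2$. The placement may be free, or given and uniform.
\begin{enumerate}
\item[(a)] For some $\lambda$, every online policy that knows $\lambda$ earns at most a fraction $1-1/(12\sqrt c)$ of the expected clairvoyant revenue.
\item[(b)] Every online policy with no sample and no knowledge of $\lambda$ earns, for some $\lambda$, at most a fraction $2/T$ of the expected clairvoyant revenue.
\end{enumerate}
\end{proposition}

\section{Conclusion}

In bidding-based vehicle sharing, the worst-case relative loss with one day of data is $\sqrt{S/C}$ up to a logarithmic factor. The same is true with complete knowledge of demand. The policy that attains this rate estimates neither the demand nor a value function. Our constants are not optimized, and the bound is informative only for large fleets.

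Three questions remain open: {\bf 1)} whether the logarithmic factor can be removed; {\bf 2)} how the guarantee degrades when the sample and the real day have different distributions; and {\bf 3)} whether the exchange extends to customers who bid on several alternative trips.

\appendix
\section{Appendix: Technical Proofs}

\subsection{Proof of Lemma \ref{lem:exchange}}

Since $Bv_r=a_r$, every $A'\subseteq\eta$ satisfies
\[
a(A'+r)+B(z-v_r)=a(A')+Bz.
\]
Hence $(x',A')\mapsto(x',A'+r)$ is a bijection from the feasible pairs of $(\eta,z)$ to those feasible pairs of $(\eta+r,z-v_r)$ that contain $r$. It adds $F_r$ to every revenue, and it preserves symmetric differences and placements. It therefore preserves the order of preference. The pair $(x,A+r)$ is the best element of its range, so $(x,A)$ is the best element of its domain. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

\paragraph{Step 1 (The plan)} By Lemma \ref{lem:exchange}, a release removes $r$ from the plan and an acceptance adds $r$ to it. Nothing else in the plan changes. A state without a plan never moves, since an acceptance would imply by the lemma that it had one. After its own step, a request belongs to the plan exactly when it is real and has been accepted. Later steps do not change its membership. This proves (a).

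\paragraph{Step 2 (The law)} The retained sample and the real day are independent Poisson processes with intensities $\theta\lambda$ and $\lambda$. Given $U$, each point of $U$ is therefore sampled with probability $\theta/(1+\theta)$, independently of the others. So the initial state has law $\pi$.

Fix $U$, which also fixes the processing order. Just before the step of $r$, we have $r\in\eta$ if and only if $r$ is sampled. That step thus applies a Markov kernel that depends only on $U$ and $r$. The kernel moves mass only within the disjoint pairs
\[
\{(\eta,z),\ (\eta+r,z-v_r)\},\qquad r\notin\eta,\quad r\text{ in the plan of }(\eta+r,z-v_r).
\]
It moves from the second state to the first with probability one. It moves from the first to the second with probability $\theta f(z-v_r)/f(z)$. Since
\[
\pi(\eta,z)\,\frac{\theta f(z-v_r)}{f(z)}=\pi(\eta+r,z-v_r),
\]
the kernel preserves $\pi$, which proves (b). Averaging over $U$ shows that the final state has the same law as the initial one. \qed

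\subsection{Technical Properties of Schedules and Noise}

The assumption $\epsilon<1/3$ gives $C\ge c>576h\ell>399$ and $\ell/\epsilon>2$. Also $\epsilon\ge6/\sqrt C$. Since $\epsilon c=64h\ell/\epsilon$,
\begin{equation}\label{eq:b}
3b+1\le120h\ell/\epsilon+13\le2\epsilon c<c.
\end{equation}
Call $z$ \emph{safe} if $\|Bz\|\le b$. The safety stocks of a safe state lie in $[0,2b]$, so its plan is feasible. Some placement has all entries at least $c\ge2b$. Hence, in the absence of \eqref{eq:side}, a safe state has a plan and $W(\eta,z)\ge0$.

\begin{lemma}\label{lem:basic}
Let $x\in\operatorname{conv}\mathcal X$.
\begin{enumerate}
\item[(i)] If $y\ge0$ and $a(y)\le x$, then $y$ has mass at most $CT$ and $a(y)\ge x-C$. In particular $\|a(y)\|\le C$.
\item[(ii)] If $A$ is feasible from $x$ and $A'$ is an initial segment of $A$ in time order, then $A'$ is feasible from $x$ and $a(A\setminus A')\le C$.
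\item[(iii)] There is $x^\circ\in\mathcal X$ with $x^\circ\ge\alpha x+3b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $N_r\ge1$ and $\int N_r\,dy\le T\sum_kx_k=CT$. Moreover $\sum_ka(y)(k,s)\ge0$, so $a(y)(k,s)\ge-\sum_{k'\ne k}x_{k'}=x_k-C$.

(ii) The case $A'=\emptyset$ is clear. Otherwise let $t$ be the slot of the last request of $A'$. For $s\le t$, no request of $A\setminus A'$ has returned, so $a(A')(k,s)\le a(A)(k,s)\le x_k$. For $s>t$, we have $a(A')(k,s)\le a(A')(k,t)$. Thus $A'$ is feasible, and (i) gives $a(A)-a(A')\le x-(x-C)=C$.

(iii) If the placement is given, then $x^0\ge\alpha x^0+2\epsilon c$. Otherwise the numbers $\lfloor\alpha x_k+2\epsilon c\rfloor$ sum to at most $C$, and we place the remaining vehicles anywhere. In both cases \eqref{eq:b} completes the proof.
\end{proof}

\begin{lemma}\label{lem:halt}
If $z\sim f$, then $\PP(\|Bz\|\ge b-3)\le\delta$. Conditionally on $U$, the exchange policy halts with probability at most $\frac38(CT)^{-2}$.
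\end{lemma}
\begin{proof}
Let $Z$ have mass proportional to $e^{-\beta|n|}$ on the integers, and put $w=e^{-\beta/2}$. Summing two geometric series gives
\begin{equation}\label{eq:mgf}
\E e^{\pm\beta Z/2}=\frac{(1+w)^2}{1+w+w^2}\le\frac43 .
\end{equation}
Each entry of $Bz$ is a sum of $h$ independent copies of $Z$. Also $(4/3)^h\le2^{h/2}\le2\sqrt T$ and $\beta(b-3)/2\ge5\ell$. By Markov's inequality and a union bound,
\[
\PP(\|Bz\|\ge b-3)\le4ST^{3/2}(2CT)^{-5}\le\delta .
\]

In particular, the policy halts initially with probability at most $\delta$. Suppose that it halts after the step of $r$. Then $\|Bz\|\le b-2$ before the step and $\|Bz\|\ge b-1$ after it. A step changes $Bz$ by at most $2$ in norm. (Here it changes by at most $1$; the slack is for Theorem \ref{thm:indep}.) Thus both states satisfy $b-3\le\|Bz\|\le b$. Since $z$ changed, $r$ belongs to the plan of at least one of them.

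In the free process each of these two states has law $\pi$. The plan of a safe state contains at most $CT$ requests, by Lemma \ref{lem:basic}(i). Therefore
\begin{align*}
\PP(\text{halt}\mid U)&\le\delta+2\sum_{r\in U}\pi\big(r\text{ in the plan},\ b-3\le\|Bz\|\le b\big)\\
&\le\delta+2CT\delta\le\tfrac38(CT)^{-2}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}

Put $\kappa=\epsilon/3$, $\alpha_0=(1+\kappa)\alpha$ and $m=5\ell/\kappa$. Then $2m+8\le b\le C$ and $\delta\le\kappa$.

\paragraph{Step 1 (A shifted target)} Fares have both signs, so small errors in the flow can have a large effect on revenue. We compensate for the worst such error in advance. Let $\mathcal G$ be the set of measurable functions $g$ on requests such that
\[
|g|\le2\kappa,\qquad\|a(gy)\|\le m+4,
\]
where $gy$ is the signed measure with density $g$ with respect to $y$. This set is symmetric and weak-$*$ compact in $L^\infty(y)$. Since fares are integrable, some $g^\circ\in\mathcal G$ maximizes $F(gy)$. By symmetry,
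\begin{equation}\label{eq:sym}
F(g^\circ y)+F(gy)\ge0\qquad\text{for all }g\in\mathcal G.
\end{equation}
Let $\mu=(\alpha_0+g^\circ)y$. We have $\alpha_0-2\kappa>0$ and $\alpha_0+2\kappa\le\alpha+3\kappa=\theta$. Hence $0\le\mu\le\theta y\le\theta\lambda$. Keep each point of $\eta$ independently with probability $d\mu/d(\theta\lambda)$. The resulting set $P$ is Poisson with intensity $\mu$.

\paragraph{Step 2 (Balancing the random requests)} Define
\[
D(P)=\min\Big\{\Big\|\sum_{r\in P}\phi_ra_r-a(\mu)\Big\|:\ \phi\in[1-\kappa,1+\kappa]^P\Big\}.
\]
We show that
\begin{equation}\label{eq:D}
\PP(D(P)>m)\le\delta
\end{equation}
by counting cuts, in the spirit of \cite{karger}. By the minimax theorem, $D(P)=\max_{\|q\|_1\le1}\Psi(q)$, where
\[
\Psi(q)=\sum_{r\in P}\big(\langle q,a_r\rangle-\kappa|\langle q,a_r\rangle|\big)-\int\langle q,a_r\rangle\,d\mu .
\]
Associate with $q$ the potential $p(k,t)=\sum_{s\ge t}q(k,s)$, which is zero for $t>T$. Then
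\[
\langle q,a_r\rangle=p(i_r,t_r)-p(j_r,t_r+\tau_r),\qquad q(k,t)=p(k,t)-p(k,t+1).
\]
For $\rho\in\mathbb R$, let $q_\rho$ be the array whose potential is $p_\rho=\one\{p>\rho\}-\one\{0>\rho\}$. For any two nodes, the difference of $p_\rho$ never changes sign as $\rho$ varies, and it integrates to the difference of $p$. It follows that
\[
\Psi(q)=\int\Psi(q_\rho)\,d\rho,\qquad\|q\|_1=\int\|q_\rho\|_1\,d\rho .
\]
If $D(P)>m$, there is thus a nonzero array $q$ with $\Psi(q)>m\|q\|_1$ whose entries and inner products $\langle q,a_r\rangle$ all lie in $\{-1,0,1\}$.

Fix an array with these entries and inner products, and write $G_r=\langle q,a_r\rangle$. We have $\ln(1+\kappa G_r)\ge\kappa G_r-\kappa^2|G_r|$ and
\begin{equation}\label{eq:prod}
\E\prod_{r\in P}(1+\kappa G_r)\le\exp\Big(\kappa\int G_r\,d\mu\Big),
\end{equation}
with equality for a Poisson process. So $\E e^{\kappa\Psi(q)}\le1$. If $\|q\|_1=n$, this gives $\PP(\Psi(q)>mn)\le e^{-5\ell n}$. There are at most $(2ST)^n$ such arrays. The union bound is at most $\sum_{n\ge1}(2CT)^{-4n}\le\delta$, which proves \eqref{eq:D}.

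\paragraph{Step 3 (Revenue)} Let $\mathcal E=\{D(P)\le m+3\}$, and let $\phi$ be the minimizer of least Euclidean norm in the definition of $D(P)$. Let $\bar y$ be the mean of the random measure that puts mass $\one_{\mathcal E}\phi_r$ on each $r\in P$.

Inserting a request raises $D$ by at most $1$, and deleting one raises it by at most $1+\kappa$. By \eqref{eq:D}, every $r$ therefore satisfies $\PP(D(P+r)\le m+3)\ge1-\delta$. The Mecke formula, $\E\sum_{r\in P}H(r,P)=\int\E H(r,P+r)\,d\mu$ for $H\ge0$, now gives
\begin{equation}\label{eq:palm}
(1-\kappa)(1-\delta)\mu\le\bar y\le(1+\kappa)\mu .
\end{equation}
As $\mu\le y$, we can write $\bar y=\mu+gy$ with $|g|\le2\kappa$. By Lemma \ref{lem:basic}(i), $\|a(\mu)\|\le C+m+4\le2C$. Hence
\[
\|a(gy)\|=\Big\|\E\Big[\one_{\mathcal E}\Big(\sum_{r\in P}\phi_ra_r-a(\mu)\Big)\Big]-\PP(\mathcal E^c)\,a(\mu)\Big\|\le m+3+2C\delta\le m+4 .
\]
So $g\in\mathcal G$, and \eqref{eq:sym} yields $F(\bar y)\ge\alpha_0F(y)$.

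\paragraph{Step 4 (Integrality)} Put $\psi=\phi/(1+\kappa)\in[0,1]^P$. Then $\E[\one_{\mathcal E}F(\psi)]\ge\alpha F(y)$. On $\mathcal E$ we also have $\|a(\psi)-\alpha\,a(y)\|\le2m+7$.

The waiting arcs form a tree directed toward the sink, and $a_r$ is the signed incidence vector of the tree path between the endpoints of $r$. The matrix with columns $a_r$ is thus a network matrix, and so it is totally unimodular \cite[Chapter 19]{schrijver}. The polytope
\[
\{\psi'\in[0,1]^P:\ \lfloor a(\psi)\rfloor\le a(\psi')\le\lceil a(\psi)\rceil\}
\]
therefore has integral vertices, and it contains $\psi$. A vertex of largest revenue is a set $A^\circ\subseteq P$ with $F(A^\circ)\ge F(\psi)$. On $\mathcal E$ it satisfies $\|a(A^\circ)-\alpha\,a(y)\|\le2m+8\le b$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Step 1 (Feasibility and computation)} The policy takes a step only when $\|Bz\|\le b-2$, so every state that it enters is safe. By Theorem \ref{thm:exact}(a), its accepted set is an initial segment of a plan that is feasible from the initial placement. Lemma \ref{lem:basic}(ii) shows that the accepted set is feasible. A release needs no optimization, by Lemma \ref{lem:exchange}. Phase 1 and each admission test need one plan, and lexicographic arc costs implement the tie-breaking.

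\paragraph{Step 2 (The final plan)} Let $(\eta,z)$ be the final state of the free process. Put $V=W(\eta,z)$ if $z$ is safe, and $V=0$ otherwise. Then $V\ge0$.

Take $(x,y)$ feasible for $\mathcal{LP}$ with $F(y)\ge0$. By Theorem \ref{thm:exact}, we can apply Lemma \ref{lem:round} to $\eta$, and $(\mathcal E,A^\circ)$ is independent of $z$. If $\mathcal E$ holds and $z$ is safe, then Lemma \ref{lem:basic}(iii) gives
\begin{equation}\label{eq:fit}
a(A^\circ)+Bz+b\le\alpha x+3b\le x^\circ .
\end{equation}
Thus $V\ge\one\{z\text{ safe}\}\one_{\mathcal E}F(A^\circ)$. Taking expectations and then the supremum over $y$, we obtain
\[
\E V\ge(1-\delta)\alpha L.
\]

\paragraph{Step 3 (The cost of halting)} A policy that halts may have paid subsidies that it never recovers. To bound this loss, let
\[
M=\max\{F(A'):\ A'\subseteq U,\ a(A')\le C\}.
\]
Then $0\le V\le M$. The mean measure of a maximizer is at most $2\lambda$. After division by $C$, it is feasible for $\mathcal{LP}$ with $d=0$. Hence $\E M\le CL$.

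If the policy never halts, its revenue is $V$. If it halts initially, its revenue is zero. If it halts later, it does so in a safe state, whose plan $A^*$ has $F(A^*)\ge0$. The accepted set $A$ is an initial segment of $A^*$, so Lemma \ref{lem:basic}(ii) gives $F(A)\ge-F(A^*\setminus A)\ge-M$. In every case,
\[
F(A)\ge V-2M\,\one\{\text{halt}\}.
\]
The variable $M$ is determined by $U$, and Lemma \ref{lem:halt} holds conditionally on $U$. Therefore
\[
\E[F(A)]\ge(1-\delta)\alpha L-\tfrac34(CT)^{-2}CL\ge(\alpha-1/C)L\ge(1-3\epsilon)L.\qed
\]

\subsection{Proof of Theorem \ref{thm:util}}

Since $N_r\le T$, we now have $\theta f(z-v_r)/f(z)\le(1-\epsilon)e^\epsilon\le1$. The left side of \eqref{eq:side} is unchanged when $(A,z)$ is replaced by $(A+r,z-v_r)$. Thus Lemma \ref{lem:exchange}, Theorem \ref{thm:exact}, Lemma \ref{lem:halt} and the feasibility argument above all remain valid.

Take $(x,y)$ feasible for $\mathcal{LP}$ with target $d$, and apply Lemma \ref{lem:round} to the final state $(\eta,z)$ of the free process. Let $\mathcal H$ be the event that the policy never halts, $\mathcal E$ holds, and $|z_0|\le\epsilon CT$. By \eqref{eq:mgf} with $\epsilon/(2T)$ in place of $\beta$,
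\[
\PP(|z_0|>\epsilon CT)\le\tfrac83e^{-\epsilon^2C/4}\le\tfrac83e^{-16\ell}\le\delta .
\]
Hence $\PP(\mathcal H^c)\le\frac38(CT)^{-2}+2\delta\le\frac12(CT)^{-2}$.

On $\mathcal H$, inequality \eqref{eq:fit} holds. Using $C\ge cS$ and \eqref{eq:b}, we also have
\[
u(A^\circ)\ge\alpha d-Sb/C\ge d-3\epsilon .
\]
So $(x^\circ,A^\circ)$ satisfies \eqref{eq:side} as well. The final state therefore has a plan, and its set is the accepted set $A$. It follows that $F(A)\ge F(A^\circ)$ on $\mathcal H$, and \eqref{eq:side} gives $u(A)\ge d-5\epsilon$ there.

The set $A$ is always feasible, and $A^\circ$ is feasible on $\mathcal E$. By Lemma \ref{lem:basic}(i), both $|F(A)|$ and $\one_{\mathcal E}|F(A^\circ)|$ are at most $\overline FCT$. Consequently
\[
\E[F(A)]\ge\E[\one_{\mathcal E}F(A^\circ)]-2\overline FCT\,\PP(\mathcal H^c)\ge\alpha F(y)-\overline F/(CT).
\]
Taking the supremum over $y$ completes the proof. \qed

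\subsection{Proof of Proposition \ref{prop:price}}

Before the policy halts, both $z$ and $z-v_r$ are safe, so $p_r$ is finite. In $\mathcal{PLAN}(\eta+r,z-v_r)$, the best pair without $r$ has revenue $W(\eta,z-v_r)$. By the bijection in the proof of Lemma \ref{lem:exchange}, the best pair with $r$ has revenue $F_r+W(\eta,z)$. Thus $r$ passes the admission test if its bid exceeds $p_r$, and fails if its bid is below $p_r$.

The price, the admission probability and the event of an earlier halt do not depend on this bid. The customer therefore faces either no offer or a take-it-or-leave-it price, and truthful bidding is optimal. Under truthful bids the welfare is $F(A)$, so Theorem \ref{thm:main} applies. \qed

\subsection{Proof of Theorem \ref{thm:indep}}

\paragraph{Step 1 (The policy)} Phase 1 and the halting rule are unchanged, and ties are broken by the order of customers. An empty draw is treated as a request that never belongs to a plan. Phase 2 now takes one step per customer. A state without a plan stays fixed.

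Consider a customer with sampled draw $\hat r$, retained or not, and real draw $r$. Let $\xi$ be $\eta$ without her draw. Put $\zeta=z+v_{\hat r}$ if $\hat r$ belongs to the current plan, and $\zeta=z$ otherwise. The plan of $(\xi,\zeta)$ is the current plan without this customer. This follows from Lemma \ref{lem:exchange} in the first case, and from deleting an unused request in the second.

For $w\in\{r,\hat r\}$, define
\begin{align*}
o_w&=\one\{\text{the plan of }(\xi+w,\zeta)\text{ omits }w\},\\
\gamma_w&=\frac{f(\zeta-v_w)}{f(\zeta)}\,\one\{\text{the plan of }(\xi+w,\zeta-v_w)\text{ contains }w\}.
\end{align*}
An empty draw has $o_w=1$ and $\gamma_w=0$. Accept $r$ and move to $(\xi+r,\zeta-v_r)$ with probability
\begin{equation}\label{eq:pair}
\frac{\theta\gamma_r}{1-\theta+\theta(o_{\hat r}+\gamma_{\hat r})}.
\end{equation}
Otherwise reject $r$, and move to $(\xi,\zeta)$, $(\xi+r,\zeta)$ or $(\xi+\hat r,\zeta)$ with probabilities proportional to $2(1-\theta)$, $\theta o_r$ and $\theta o_{\hat r}$. In every case, the placement and the other customers' part of the plan are unchanged. Thus Theorem \ref{thm:exact}(a) holds. A step changes $Bz$ by at most $2$ in norm.

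\paragraph{Step 2 (The rule is well defined)} We claim that $o_w$ and $\gamma_w$ cannot both vanish. Perturb the fares of the finitely many requests in $\xi+w$ so that distinct subsets have distinct revenues, ordered as by our tie-breaking rule. Let $\widetilde F$ be the perturbed fares, and let $\widetilde W(\cdot)$ be the perturbed value of $\mathcal{PLAN}(\xi,\cdot)$. By integrality of network flows, $\widetilde W$ agrees at integer points with the value of the linear relaxation, which is concave.

Both states in the definitions of $o_w$ and $\gamma_w$ have plans, because $(\xi,\zeta)$ has one. If $o_w=0$ and $\gamma_w=0$, then respectively
\[
\widetilde W(\zeta+v_w)+\widetilde F_w>\widetilde W(\zeta),\qquad \widetilde W(\zeta-v_w)>\widetilde W(\zeta)+\widetilde F_w .
\]
The sum of these inequalities contradicts concavity, which proves the claim.

By \eqref{eq:shift}, the denominator of \eqref{eq:pair} is now at least $\epsilon+\theta e^{-\epsilon/2}$. The numerator is at most $\theta e^{\epsilon/2}$. Since $2\theta\sinh(\epsilon/2)\le\theta\epsilon e^{\epsilon}\le\epsilon$, the ratio is at most one.

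\paragraph{Step 3 (Invariance)} As in \cite{akw,abdi}, generate two labeled draws for each customer, and let a fair coin decide which is the sample. Condition on the collection $U$ of all draws. Let $\pi$ be the law of the initial state. Under $\pi$, each customer independently contributes her first draw, her second draw, or neither, with probabilities $\theta/2$, $\theta/2$ and $1-\theta$. The noise $z\sim f$ is independent of these choices.

Suppose that the state has law $\pi$ before a customer's step. If it contains one of her draws, the other draw is the real one. If it contains neither, each is equally likely to be real, since earlier steps have used only her contribution to $\eta$.

Partition the states that have a plan according to $(\xi,\zeta)$, where $\zeta=z+v_w$ if a draw $w$ of this customer is in the plan, and $\zeta=z$ otherwise. The step preserves each class. Up to a common factor, the $\pi$-masses in a class are
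\begin{itemize}
\item $2(1-\theta)$ for $(\xi,\zeta)$;
\item $\theta o_w$ for $(\xi+w,\zeta)$ with $w$ omitted, for each of the two draws $w$;
\item $\theta\gamma_w$ for $(\xi+w,\zeta-v_w)$ with $w$ in the plan, for each of the two draws $w$.
\end{itemize}
On this scale, the event that a given draw $r$ is real has mass equal to the denominator of \eqref{eq:pair}. After the step, the state that accepts $r$ therefore has mass $\theta\gamma_r$, as required. The remaining mass is divided among the states of the first two kinds in proportion to $\pi$. Hence the step preserves $\pi$.

\paragraph{Step 4 (Revenue)} Lemma \ref{lem:halt} holds with the same proof, summing over customers. Lemma \ref{lem:round} used the Poisson assumption only in \eqref{eq:prod} and \eqref{eq:palm}.

Let $\mu_n$ be the mean measure contributed to $P$ by customer $n$. The left side of \eqref{eq:prod} is now $\prod_n(1+\kappa\int G_r\,d\mu_n)$, so that inequality still holds. Given that customer $n$ contributes $r$, the set $P$ is distributed as an unconditioned copy with at most one request deleted and $r$ inserted. These changes raise $D$ by at most $3$. The conditional probability of $\mathcal E$ is thus at least $1-\delta$, which gives \eqref{eq:palm}.

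Finally, $U$ has mean measure $2\lambda$. The proof of Theorem \ref{thm:main} now gives feasibility and the revenue bound. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

All requests below have duration $T$, so no vehicle is rented twice.

(a) At each station $k$, slot 1 has a Poisson($\Lambda$) number of requests with fare $1$. Slot 2 has $Y_k\sim\text{Poisson}(c/2)$ requests with fare $2$. Suppose that an online policy keeps $K_k$ vehicles at station $k$ after slot 1. Then $K_k$ is independent of $Y_k$, and the revenue at that station is at most
\[
x_k-K_k+2\min(K_k,Y_k)=x_k+Y_k-|K_k-Y_k|.
\]
Let $\Delta$ be the difference of two independent copies of $Y_k$. Then $\E\Delta^2=c$ and $\E\Delta^4=c+3c^2\le4c^2$. H\"older's inequality gives $\E|\Delta|\ge\sqrt c/2$, and the triangle inequality gives $\E|K_k-Y_k|\ge\sqrt c/4$. The expected online revenue is thus at most $S(3c/2-\sqrt c/4)$.

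A clairvoyant operator with $c$ vehicles per station has expected revenue tending to $S(c+\E\min(Y_k,c))$ as $\Lambda\to\infty$. Since $(Y_k-c)^+\le(Y_k-c/2)^2/(2c)$, this limit is at least $S(3c/2-1/4)$. The ratio of the two bounds is
\[
1-\frac{\sqrt c-1}{6c-1}<1-\frac1{12\sqrt c},
\]
so a sufficiently large $\Lambda$ proves (a).

(b) In instance $n\le T$, each station has a Poisson($\Lambda$) number of requests with fare $R^t$ in every slot $t\le n$, and none afterwards. Without a sample, the expected number $\nu_t$ of rentals in slot $t$ is the same in all instances $n\ge t$. Since $\sum_t\nu_t\le C$, some $n$ has $\nu_n\le C/T$. On that instance the policy earns at most $CR^n(1/T+1/R)$. The expected clairvoyant revenue tends to $CR^n$ as $\Lambda\to\infty$. Taking $R=2T$ and $\Lambda$ large proves (b). \qed

\end{document}
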